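# Limits of Projected Gradient Methods with Momentum on Curved Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the guarantees of Lapucci, Liuzzi, Lucidi, Sciandrone and Scuppa for smooth nonconvex minimization over a convex set can be improved. First, we find the exact worst-case complexity of moving along feasible descent directions. With gradient Lipschitz constant $L$ and initial gap $\Delta$, the best such sequence needs $\lceil L\Delta/(2\varepsilon^2)\rceil$ iterations to bring the normal-cone residual down to $\varepsilon$, even with full knowledge of the problem. The hard problem is a concave quadratic on a planar half-disk whose radius grows as $\varepsilon$ decreases. On it, every run of their framework takes $\Omega(\varepsilon^{-2})$ iterations, and so does their momentum update with arbitrary parameters and no safeguard. Second, we bound from both sides the best dimension-independent local rate of that update for homogeneous quadratics on the Euclidean ball. For concave problems of this type, optimally tuned momentum gains over optimally tuned projected gradient steps a factor that tends to two as the condition number grows, even with unbounded stepsizes.

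## 1 Introduction

This paper is about lower bounds for the problem

$$\min\ f(x)\quad\text{s.t. } x\in\mathcal S, \tag{1}$$

in which $\mathcal S$ is closed and convex, with Euclidean projection $\mathcal P_{\mathcal S}$, and $f$ is smooth but need not be convex.

Lapucci, Liuzzi, Lucidi, Sciandrone and Scuppa [1] prove that Armijo searches along suitable feasible descent directions reach an $\varepsilon$-stationary point of (1) in $\mathcal O(\varepsilon^{-2})$ iterations. Within this framework they design a projected gradient method with momentum (PGMM). It starts from $x_{-1}=x_0$, computes

$$\hat d_k=\mathcal P_{\mathcal S}[x_k-\eta_k\nabla f(x_k)]-x_k,\qquad \hat s_k=\mathcal P_{\mathcal S}[2x_k-x_{k-1}]-x_k, \tag{2}$$

and stays feasible by taking a convex combination:

$$x_{k+1}=x_k+\alpha_k\hat d_k+\beta_k\hat s_k,\qquad \alpha_k,\beta_k\ge0,\quad \alpha_k+\beta_k\le1. \tag{3}$$

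The line search stepsize, which is at most one, has been absorbed into $\alpha_k$ and $\beta_k$.

Without constraints, both ingredients can do much better on regular objectives. Line searches along Newton-type directions need $\mathcal O(\varepsilon^{-3/2})$ iterations if the Hessian is Lipschitz continuous [2]. On convex quadratics, momentum replaces the condition number by its square root [3]. One may hope that better directions, or better parameters in (2)–(3), give similar gains for (1).

The lower bounds we know do not exclude this. The examples of Cartis, Gould and Toint [4, 5] and of Gratton, Sim and Toint [6] are interpolated along the trajectory of a given method. The oracle bounds with exponent two concern first-order information and nonquadratic objectives. They require a growing dimension [7] or, up to logarithmic factors, dimension at least four for deterministic and six for randomized methods [8]. For momentum, non-acceleration is known with constant parameters [9, 10], predetermined parameters [11] and exact subspace searches [12]. These results also use nonquadratic objectives, and each restricts the parameter rule.

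Here we show that a curved boundary is an obstacle already for quadratic objectives, whatever information the method has. Our results are as follows.

- The worst-case complexity of the best sequence of feasible descent directions is exactly $\lceil L\Delta/(2\varepsilon^2)\rceil$ for the normal-cone residual, and $\Omega(\varepsilon^{-2})$ for the measure used in [1]. The hard problem is planar and quadratic, and depends on $\varepsilon$. For any exponent below two, one fixed planar problem suffices, with a nonquadratic objective and an unbounded feasible set.
- On the quadratic example, the update (2)–(3) needs $\Omega(\varepsilon^{-2})$ iterations even if the descent requirement is dropped.
- For homogeneous quadratics on the unit ball, the best local rate of (2)–(3) is slower than the Chebyshev rate by a factor between $\max\{1,\nu\}$ and $\lceil\nu\rceil$. The number $\nu$ is explicit and grows with the Lagrange multiplier. In the ill-conditioned concave case, momentum is therefore worth a factor of two.

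Section 2 fixes the stationarity measures and the classes of sequences. Section 3 treats the general framework, and Section 4 the momentum update without a descent requirement. Local rates are studied in Section 5, and Section 6 concludes. A lemma on polynomials is proved in the Appendix.

## 2 Stationarity measures and classes of sequences

We work under the hypotheses of [1].

**Assumption 2.1.** The value $f^*=\inf_{\mathcal S}f$ is finite, and $\nabla f$ is $L$-Lipschitz on an open convex set containing $\mathcal S$.

For $\eta>0$, the stationarity measure of [1] is
$$\phi_\eta(x)=\|\mathcal P_{\mathcal S}[x-\eta\nabla f(x)]-x\|.$$
We write $k_\varepsilon$ for the first index with $\phi_\eta(x_k)\le\varepsilon$. A lower bound on $k_\varepsilon$ also bounds the total number of iterations with $\phi_\eta(x_k)>\varepsilon$, which is the other quantity estimated in [1].

We also use the parameter-free residual
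$$\psi(x)=\min\{c\ge0:\ \nabla f(x)^T(z-x)\ge-c\|z-x\|\ \ \forall z\in\mathcal S\}.$$
This is the distance from $-\nabla f(x)$ to the normal cone of $\mathcal S$ at $x$. The two measures are linked by standard inequalities.

**Lemma 2.1.** *Let $x\in\mathcal S$ and $\hat x=\mathcal P_{\mathcal S}[x-\eta\nabla f(x)]$. Then $\phi_\eta(x)\le\eta\,\psi(x)$ and $\psi(\hat x)\le(L+1/\eta)\,\phi_\eta(x)$.*

*Proof.* The projection satisfies $\eta\nabla f(x)^T(z-\hat x)\ge(x-\hat x)^T(z-\hat x)$ for all $z\in\mathcal S$. Taking $z=x$ gives $\phi_\eta(x)^2\le\eta\psi(x)\phi_\eta(x)$. The second claim follows from the same inequality, the Cauchy–Schwarz inequality and $\|\nabla f(\hat x)-\nabla f(x)\|\le L\phi_\eta(x)$. ∎

**Definition 2.1.** A sequence $\{x_k\}\subseteq\mathcal S$ is

- a *descent-direction sequence* if $\nabla f(x_k)^T(x_{k+1}-x_k)\le0$ for all $k$;
- a *momentum sequence* if $x_{-1}=x_0$ and (2)–(3) hold for some $\eta_k>0$, $\alpha_k$ and $\beta_k$.

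Nothing is assumed about how these sequences are computed. The first class contains all runs of [1, Algorithm 1]. It also contains the Frank–Wolfe method, the nonmonotone spectral projected gradient method, and Newton-type methods that search along the minimizer of a convex quadratic model over $\mathcal S$. Every run of PGMM belongs to both classes.

## 3 Feasible descent directions and their exact complexity

Given $L,\Delta,G>0$ and $R>\Delta/G$, we write $x=(t,h)\in\mathbb R^2$ and consider

$$f(t,h)=\frac L2(R^2-t^2-h^2)+Gt,\qquad \mathcal S=\{(t,h):t\ge0,\ t^2+h^2\le R^2\}. \tag{4}$$

The starting point has $t_0=\Delta/G$ and $h_0=\sqrt{R^2-t_0^2}$. Thus $f^*=0$ and $f(x_0)=\Delta$.

The projection of $(a,b)$ onto $\mathcal S$ is $(a_+,b)$, rescaled to norm $R$ if its norm is larger. Set $\tau(\eta)=\eta/(1+\eta L)<1/L$. Since $x-\eta\nabla f(x)=(1+\eta L)(t-\tau(\eta)G,\,h)$, every $x\in\mathcal S$ satisfies

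$$\mathcal P_{\mathcal S}[x-\eta\nabla f(x)]=\theta x',\qquad x'=\big((t-\tau(\eta)G)_+,\,h\big), \tag{5}$$

for some $\theta\ge1$. We use the notation $(a,b)\wedge(c,d)=ad-bc$.

**Lemma 3.1.** *For problem (4) and $x=(t,h)\in\mathcal S$, we have $\phi_\eta(x)\ge\frac{|h|}R\min\{t,\tau(\eta)G\}$. If $t>0$, then $\psi(x)\ge G|h|/R$.*

*Proof.* We have $(x-\theta x')\wedge x'=x\wedge x'=h\min\{t,\tau(\eta)G\}$ and $\|x'\|\le R$. This proves the first claim. For the second, divide by $\eta$, apply Lemma 2.1 and let $\eta\to0$. ∎

In what follows,
$$K(\varepsilon)=\left\lceil\frac{L\Delta}{2\varepsilon^2}\right\rceil .$$

**Proposition 3.1.** *Let $L,\Delta,\varepsilon,\eta>0$.*

*i) There is a problem (4) on which every descent-direction sequence from $x_0$ has $\psi(x_k)>\varepsilon$ for all $k<K(\varepsilon)$.*

*ii) There is a problem (4) on which every descent-direction sequence from $x_0$ has*
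$$k_\varepsilon\ge\frac{L\Delta}{2(L+1/\eta)^2}\,\varepsilon^{-2}-1.$$

*Proof.* Put $\varepsilon'=\varepsilon$ in case i) and $\varepsilon'=(L+1/\eta)\varepsilon=\varepsilon/\tau(\eta)$ in case ii). Choose $G>\varepsilon'$ so close to $\varepsilon'$ that $L\Delta/(2G^2)>K(\varepsilon')-1$. Then choose $R$ so large that

$$R^2-t_0^2-2\Delta/L>(\varepsilon'R/G)^2. \tag{6}$$

The Hessian of $f$ is $-LI$, so a descent-direction sequence satisfies
$$f(x_{k+1})\le f(x_k)-\frac L2\|x_{k+1}-x_k\|^2.$$
Summing and using the Cauchy–Schwarz inequality, we get

$$(t_0-t_k)^2\le k\sum_{i<k}\|x_{i+1}-x_i\|^2\le\frac{2k\Delta}L. \tag{7}$$

Moreover, $f(x_k)\le\Delta$, and both terms of $f$ are nonnegative on $\mathcal S$. Hence $t_k\le t_0$ and $h_k^2\ge R^2-t_0^2-2\Delta/L$. By (6), $|h_k|/R>\varepsilon'/G$.

In case i), if $\psi(x_k)\le\varepsilon$, Lemma 3.1 forces $t_k=0$. Then (7) gives $k\ge L\Delta/(2G^2)>K(\varepsilon)-1$.

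In case ii), if $\phi_\eta(x_k)\le\varepsilon$, Lemma 3.1 forces $t_k<\tau(\eta)G<G/L$. Then (7) gives
$$k\ge\frac L{2\Delta}(t_0^2-2t_0t_k)\ge\frac{L\Delta}{2G^2}-1>K(\varepsilon')-2.$$
Hence $k\ge K(\varepsilon')-1$, which implies the claim. ∎

Square summability of the steps under strong concavity is familiar from the generalized power method [13], where it yields upper bounds. Here it limits the distance that can be travelled. A penalization argument in the style of Ekeland [14] shows that part i) is exact.

**Proposition 3.2.** *Let Assumption 2.1 hold in any dimension, and let $x_0\in\mathcal S$ satisfy $f(x_0)-f^*\le\Delta$. Then some descent-direction sequence from $x_0$, with nonincreasing objective values, has $\psi(x_k)\le\varepsilon$ for some $k\le K(\varepsilon)$.*

*Proof.* Let $x_{k+1}$ minimize $f(z)+\varepsilon\|z-x_k\|$ over the points $z\in\mathcal S$ with $\|z-x_k\|\le2\varepsilon/L$. Put $r=\|x_{k+1}-x_k\|$. Then $f(x_{k+1})\le f(x_k)-\varepsilon r$, and smoothness gives
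$$\nabla f(x_k)^T(x_{k+1}-x_k)\le f(x_{k+1})-f(x_k)+\frac L2r^2\le r\Big(\frac{Lr}2-\varepsilon\Big)\le0.$$

If $r<2\varepsilon/L$, then $f(z)\ge f(x_{k+1})-\varepsilon\|z-x_{k+1}\|$ for all feasible $z$ near $x_{k+1}$. Hence $\psi(x_{k+1})\le\varepsilon$. Otherwise $f$ decreases by at least $2\varepsilon^2/L$. After $K(\varepsilon)$ steps of the second kind, the iterate is a global minimizer, where $\psi=0$. ∎

**Remark 3.1.** With $\eta=1/L$ and unit steps, the projected gradient method decreases $f$ by at least $\frac L2\phi_\eta(x_k)^2$ per iteration. It therefore has $k_\varepsilon\le2\Delta/(L\varepsilon^2)$, while Proposition 3.1 gives the lower bound $\Delta/(8L\varepsilon^2)-1$. For this measure, no choice of descent directions improves the leading term of the guarantee by more than a factor of 16. Since (4) is quadratic, Lipschitz conditions on higher derivatives do not help.

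**Remark 3.2.** The radius in (4) grows as $\varepsilon\to0$. This is admissible because the bound in [1] does not involve the size of $\mathcal S$. At the cost of a factor of four in the leading term, one can take $G=2\varepsilon'$ and $R=2\sqrt{t_0^2+2\Delta/L}=\mathcal O(1/\varepsilon)$.

On a fixed problem, the telescoping argument used in [1] gives $k_\varepsilon=o(\varepsilon^{-2})$; see [6]. The exponent still cannot be lowered by any choice of directions.

**Proposition 3.3.** *Let $\delta\in(0,1)$, $p=1-\delta$, $x_0=(1,1)$ and*
$$f(t,h)=t(t^p-h)+\frac p8\,t^{-\delta},\qquad \mathcal S=\{(t,h):t\ge1,\ h\le t^p\}.$$
*Then Assumption 2.1 holds. For every $\eta>0$ there is $c>0$ such that every descent-direction sequence from $x_0$ satisfies*
$$\phi_\eta(x_k)\ge c\,(k+1)^{-\frac{1+\delta}{2-\delta}}\qquad\forall k\ge0.$$

*Proof.* The set $\mathcal S$ is closed and convex, and $f\ge0$ on it. Every derivative of $f$ of order at least two is bounded on $\{t>1/2\}$. So Assumption 2.1 holds.

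We first bound the growth of $t_k$. Consider a step from $x=(t,h)$ to $x^+=(t^+,h^+)$, and put
$$z=t^p-h,\quad z^+=(t^+)^p-h^+,\quad g=\frac p8t^{-\delta},\quad r=\frac{t^+}t,\quad b(r)=1+p(r-1)-r^p.$$
From $\nabla f(x)=(z+pt^p-\delta g/t,\,-t)$ we compute
$$r\,\nabla f(x)^T(x^+-x)=t^+z^+-tz+tz(r-1)^2+t^{1+p}\,r\,b(r)-\delta g\,r(r-1).$$
The left-hand side is nonpositive and $z\ge0$. Also $f(x^+)-f(x)=t^+z^+-tz+g(r^{-\delta}-1)$. Therefore

$$f(x)-f(x^+)\ge t^{1+p}\,r\,b(r)-g\big[\delta r(r-1)+r^{-\delta}-1\big]. \tag{8}$$

Let $\underline r=\min\{1,r\}$. Bernoulli's inequality gives $r^{-\delta}-1\le\delta(1/r-1)$, so the bracket is at most $2\delta(r-1)^2/\underline r$.

Next, $b(1)=b'(1)=0$ and $b''(s)=p\delta s^{-1-\delta}$. This is at least $p\delta$ for $s\le1$, and at least $p\delta s^{-3}$ for $s\ge1$. Integrating twice gives $r\,b(r)\ge\frac{p\delta}2\underline r(r-1)^2$.

Since $t\underline r=\min\{t,t^+\}\ge1$, inequality (8) yields
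$$f(x)-f(x^+)\ge\frac{p\delta}4t^{-\delta}(r-1)^2\Big(2t^2\underline r-\frac1{\underline r}\Big)\ge\frac{p\delta}4\,\underline r\,t^{-\delta}(t^+-t)^2.$$
Thus $f$ never increases. As $f(x_0)=p/8$, the sum of $t^{-\delta}(t^+-t)^2$ over the steps with $t^+>t$ is at most $1/(2\delta)$. Each such step increases $t^{1-\delta/2}$ by at most $t^{-\delta/2}(t^+-t)$. By the Cauchy–Schwarz inequality,

$$t_k^{1-\delta/2}\le1+\sqrt{k/(2\delta)}. \tag{9}$$

It remains to bound the stationarity measure. At a feasible point with $z>0$, the direction $(0,1)$ shows that $\psi\ge t\ge1$. If $z=0$, the feasible curve $s\mapsto(s,s^p)$, $s\ge t$, has speed at most $\sqrt2$, and following it shows that
$$\psi\ge c_0t^{-1-\delta},\qquad c_0=\frac{p\delta}{8\sqrt2}.$$
This bound therefore holds on all of $\mathcal S$. By Lemma 2.1, either $\phi_\eta(x_k)\ge1$ or $(L+1/\eta)\phi_\eta(x_k)\ge c_0(2t_k)^{-1-\delta}$. The claim follows from (9). ∎

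## 4 Directions with momentum and no descent requirement

Fast momentum methods are often nonmonotone, so one might try removing the safeguard and the line search from PGMM. The next result shows that the constraint in (3) is a separate obstacle.

**Proposition 4.1.** *Let $L,\Delta,\varepsilon,\eta>0$. There is a problem (4) on which Proposition 3.1 ii) holds and every momentum sequence from $x_0$ has*
$$k_\varepsilon\ge\frac{L\Delta}{(L+1/\eta)^2}\,\varepsilon^{-2}-1.$$

*Proof.* Put $w_k=x_{k-1}\wedge x_k$. We prove by induction that

$$h_k\ge h_{k-1}\ge h_0,\qquad 0\le w_k\le GR/L. \tag{10}$$

This is clear for $k=0$. The convex set
$$\mathcal C_k=\{y=(t,h):\ h\ge h_k,\ \ 0\le x_k\wedge y\le GR/L\}$$
contains $x_k$. By (3), it suffices to show that it contains both projected points.

By (5), $x_k+\hat d_k=\theta x_k'$, where $\theta\ge1$ and $\theta h_k\le R$. Also
$$x_k\wedge\theta x_k'=\theta h_k\min\{t_k,\tau(\eta_k)G\}\in[0,GR/L].$$
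So this point lies in $\mathcal C_k$.

Now let $(a,b)=2x_k-x_{k-1}$. Then $b\ge h_k$ and $x_k\wedge(a_+,b)=\min\{w_k,t_kb\}\in[0,w_k]$. Thus $(a_+,b)\in\mathcal C_k$, and we are done if no rescaling is needed. Otherwise the projection $y=(t,h)$ has norm $R$, has $h>0$, and satisfies $0\le x_k\wedge y\le w_k$. Hence $0\le t/h\le t_k/h_k$, and
$$h=\frac R{\sqrt{1+(t/h)^2}}\ge\frac{\|x_k\|}{\sqrt{1+(t_k/h_k)^2}}=h_k.$$
This proves (10).

Since $t_{k-1}/h_{k-1}-t_k/h_k=w_k/(h_{k-1}h_k)$, we obtain
$$t_k\ge h_0\frac{t_k}{h_k}\ge t_0-k\,\frac{GR}{Lh_0}.$$
Choose $\varepsilon'$, $G$ and $R$ as in Proposition 3.1 ii). Then $h_k/R\ge h_0/R>\varepsilon'/G$. By Lemma 3.1, $\phi_\eta(x_k)\le\varepsilon$ forces $t_k<G/L$, and therefore
$$k>\frac{h_0}R\Big(\frac{L\Delta}{G^2}-1\Big).$$
As $G\downarrow\varepsilon'$, the right-hand side tends to $L\Delta/\varepsilon'^2-1$. Since $k$ is an integer, the claim holds for $G$ close enough to $\varepsilon'$. ∎

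## 5 The best local rate of a projected gradient method with momentum

We now measure what (2)–(3) can gain near a nondegenerate minimizer. Fix $\sigma>0$ and $0<\mu<\Lambda$. For $x=(y,h)\in\mathbb R^n\times\mathbb R$, consider

$$f(x)=\frac12y^TAy+\frac\sigma2(1-\|x\|^2),\qquad\mathcal S=\{x:\|x\|\le1\}, \tag{11}$$

where $A$ is symmetric with spectrum in $[\mu,\Lambda]$. The minimizers are $(0,\pm1)$, with value zero and Lagrange multiplier $\sigma$. Up to a rotation and a constant, every quadratic form whose least eigenvalue is negative and simple has this form. If $\Lambda\le\sigma$, then $f$ is concave and (11) is the problem of finding a first principal component.

Let $\xi(x)^2=1-h^2=\|y\|^2+(1-\|x\|^2)$. On $\mathcal S$ we have

$$\tfrac12\min\{\mu,\sigma\}\,\xi(x)^2\le f(x)\le\tfrac12\max\{\Lambda,\sigma\}\,\xi(x)^2. \tag{12}$$

Moreover,

$$x_k-\eta_k\nabla f(x_k)=(1+\eta_k\sigma)\big((I-\tau_kA)y_k,\ h_k\big),\qquad \tau_k=\frac{\eta_k}{1+\eta_k\sigma}. \tag{13}$$

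In this section, momentum sequences satisfy $\eta_k\le\eta_{\max}$, where $\eta_{\max}=+\infty$ is allowed. We set
$$\bar\tau=\frac1{\sigma+1/\eta_{\max}},\qquad \nu=\frac1{\bar\tau\sqrt{\mu\Lambda}},\qquad \kappa=\frac\Lambda\mu,\qquad \varrho=e^{-\vartheta}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Thus $\tau_k\le\bar\tau\le1/\sigma$, and $\varrho$ is the Chebyshev rate.

**Definition 5.1.** A class of sequences *attains the rate* $\rho\in(0,1)$ if there are $C,c>0$ with the following property. For all $n$, all admissible $A$ and all $x_0\in\mathcal S$ with $f(x_0)\le c$, the class contains a sequence from $x_0$ with $f(x_k)\le C\rho^{2k}f(x_0)$ for every $k$.

We denote by $\rho^*$ the infimum of the rates attained by momentum sequences, and by $\rho_0^*$ the same infimum when $\beta_k\equiv0$. The parameters may depend on $A$ and $x_0$.

The lower bound uses the nodes
$$\lambda_j=\frac{\Lambda+\mu}2-\frac{\Lambda-\mu}2\cos\frac{j\pi}m,\qquad j=0,\dots,m,$$
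for an integer $m\ge1$, together with the following lemma, proved in the Appendix.

**Lemma 5.1.** *Let $q_{-1}=q_0=1$ and*

$$q_{i+1}(\lambda)=q_i(\lambda)-B_i\lambda q_i(\lambda)+C_i\big(q_i(\lambda)-q_{i-1}(\lambda)\big),\qquad B_i,C_i\ge0. \tag{14}$$

*If $|q_k(\lambda_j)|\le1/\cosh(m\vartheta)$ for $j=0,\dots,m$, then*
$$k\ge m\qquad\text{and}\qquad -q_k'(0)\ge\frac{m\tanh(m\vartheta)}{\sqrt{\mu\Lambda}}.$$

The first conclusion is the classical optimality of the Chebyshev stepsizes [15]. The second says that they also have the smallest sum.

**Proposition 5.1.** *Let $\zeta\in(0,3/4]$ and $A=\operatorname{diag}(\lambda_0,\dots,\lambda_m)$. Let $\|x_0\|=1$ and $h_0>0$, with $\lambda_j(y_0)_j^2$ independent of $j$. Suppose that a momentum sequence satisfies $f(x_i)\le\frac\zeta2\min\{\mu,\sigma\}$ for $0\le i\le k$, and that*

$$k<m\max\{1,\ (1-\zeta)\,\nu\tanh(m\vartheta)\}. \tag{15}$$

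*Then*
$$f(x_k)\ge\frac{1-\zeta}{m+1}\,\varrho^{2m}f(x_0).$$

For a monotone method such as PGMM, the level condition only needs to be checked at $x_0$.

*Proof.* By (12), $h_i^2\ge1-\zeta\ge1/4$ for $i\le k$. By (13), the two projected points at iteration $i$ are
$$\theta_i\big((I-\tau_iA)y_i,\,h_i\big)\qquad\text{and}\qquad\theta_i'(2x_i-x_{i-1}),$$
where $\theta_i>0$, $\theta_i|h_i|\le1$ and $0<\theta_i'\le1$. If $h_i\ge1/2$, both points have a nonnegative last coordinate. By induction, $h_i\ge1/2$ for all $i\le k$.

Put $b_i=\alpha_i\theta_i\tau_i$ and $c_i=\beta_i\theta_i'$. For a suitable scalar $a_i$, the update reads

$$y_{i+1}=(a_iI-b_iA)y_i-c_iy_{i-1},\qquad h_{i+1}=a_ih_i-c_ih_{i-1}. \tag{16}$$

Eliminating $a_i$ shows that $y_i/h_i=q_i(A)y_0/h_0$, where the $q_i$ satisfy (14) with
$$B_i=\frac{b_ih_i}{h_{i+1}},\qquad C_i=\frac{c_ih_{i-1}}{h_{i+1}}.$$

Define $w_i=h_{i-1}h_i\big(q_{i-1}'(0)-q_i'(0)\big)$, so that $w_0=0$. Differentiating (14) at zero, where every $q_i$ equals one, gives

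$$w_{i+1}=b_ih_i^2+c_iw_i. \tag{17}$$

Here $b_ih_i^2\le\alpha_i\bar\tau$ and $c_i\le\beta_i$. Since $\alpha_i+\beta_i\le1$, induction gives $0\le w_i\le\bar\tau$. Hence
$$-q_k'(0)\le\frac{k\bar\tau}{1-\zeta}.$$

By (15), at least one conclusion of Lemma 5.1 fails. So some $j$ has $|q_k(\lambda_j)|>1/\cosh(m\vartheta)\ge\varrho^m$. For this $j$,
$$f(x_k)\ge\frac12\lambda_j(y_k)_j^2=\frac{h_k^2}{h_0^2}\,q_k(\lambda_j)^2\,\frac{f(x_0)}{m+1},$$
and the claim follows. ∎

For upper bounds, we transfer polynomial estimates to the ball by restarting.

**Lemma 5.2.** *Fix admissible parameters $(\eta_i,\alpha_i,\beta_i)$, $0\le i<M$, with $\beta_0=0$ and $(\alpha_{M-1},\beta_{M-1})=(1,0)$. Define $q_i$ by (14) with $B_i=\alpha_i\tau_i$ and $C_i=\beta_i$. If $\rho\in(0,1)$ and $\max_{[\mu,\Lambda]}|q_M|<\rho^M$, then repeating these parameters periodically attains the rate $\rho$.*

*Proof.* By symmetry we may assume $h_0>0$. Let $\xi=\xi(x_0)$ be small. We claim that, for $i\le M$,
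$$h_i=1+\mathcal O(\xi^2),\qquad y_i=q_i(A)y_0+\mathcal O(\xi^3),$$
with constants independent of $n$, $A$ and $x_0$. This holds for $i=-1,0$.

Suppose it holds up to $i$. Since $\|y_0\|\le\xi$, the vectors $((I-\tau_iA)y_i,h_i)$ and $2x_i-x_{i-1}$ have norm $1+\mathcal O(\xi^2)$. As $1+\eta_i\sigma>1$, the point (13) lies outside the ball for small $\xi$. The two projected points are therefore these two vectors multiplied by factors $1+\mathcal O(\xi^2)$. Substitution in (3) proves the claim for $i+1$.

The last step puts $x_M$ on the sphere, so $\xi(x_M)=\|y_M\|\le\rho^M\xi$ for small $\xi$. Within the cycle, $\xi(x_i)=\mathcal O(\xi)$. Because $\beta_0=0$, the next cycle depends only on $x_M$. We conclude by iterating and using (12). ∎

We can now state the main result on local rates.

**Proposition 5.2.** *For the problems (11),*
$$\varrho^{1/\max\{1,\nu\}}\le\rho^*\le\varrho^{1/\lceil\nu\rceil}.$$
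*In particular, the bounds coincide if $\nu\le1$ or if $\nu$ is an integer. If $\nu\ge1$, then also*
$$\rho^*\le\frac{1-\bar\tau\mu}{1+\bar\tau\mu}.$$

*Proof.* Suppose that $\rho$ is attained with constants $C,c$, and fix $\zeta\in(0,3/4]$. For each $m$, take the instance of Proposition 5.1 with
$$0<f(x_0)\le c,\qquad Cf(x_0)\le\tfrac\zeta2\min\{\mu,\sigma\}.$$
The sequence given by Definition 5.1 then satisfies the level condition. If $k_m$ is the largest integer satisfying (15), we get
$$C\rho^{2k_m}\ge\frac{1-\zeta}{m+1}\varrho^{2m}.$$
Since $k_m/m\to\max\{1,(1-\zeta)\nu\}$, letting $m\to\infty$ and then $\zeta\to0$ gives the lower bound.

For the upper bounds, we spread each step of Polyak's method [3] over $N\ge1$ iterations. Put
$$v=\min\Big\{N\bar\tau,\frac1{\sqrt{\mu\Lambda}}\Big\},\qquad r=\frac{1-v\mu}{1+v\mu}.$$
Define $p_0=1$, $p_1=1-v\lambda$ and
$$p_{j+1}=p_j-(1-r^2)v\lambda p_j+r^2(p_j-p_{j-1}).$$
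For $\lambda\in[\mu,\Lambda]$ we have $\frac{1-r}{1+r}\le v\lambda\le\frac{1+r}{1-r}$, which is equivalent to $|1+r^2-(1-r^2)v\lambda|\le2r$. Thus $p_j/r^j$ obeys the Chebyshev recurrence with an argument in $[-1,1]$. It follows that $|p_j|=\mathcal O((j+1)r^j)$ uniformly on $[\mu,\Lambda]$.

Take $\tau_i=v/N\le\bar\tau$ throughout, and form $J$ blocks of $N$ iterations as follows:

- the first block opens with $(\alpha,\beta)=(1,0)$;
- each later block opens with $(1-r^2,r^2)$;
- the other $N-1$ iterations of each block use $(0,1)$.

The increments $q_{i+1}-q_i$ are constant within a block, so induction gives $q_{jN}=p_j$. Append one iteration with $(1,0)$, so that $M=JN+1$. For any $\rho\in(r^{1/N},1)$ and large $J$, we have $\max_{[\mu,\Lambda]}|q_M|<\rho^M$.

The value $v/N=1/\sigma$ would correspond to $\eta_i=+\infty$. In that case we decrease $\tau_i$ slightly after fixing $J$, which preserves the strict inequality.

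Lemma 5.2 now gives $\rho^*\le r^{1/N}$. The choice $N=\lceil\nu\rceil$ gives $r=\varrho$. If $\nu\ge1$, the choice $N=1$ gives $v=\bar\tau$ and the last claim. ∎

The ratio $\log\rho^*/\log\rho_0^*$ is the factor by which momentum reduces the asymptotic iteration count.

**Corollary 5.1.** *Let $\Lambda\le\sigma$. For every $\eta_{\max}\in(0,+\infty]$, we have $\rho_0^*=1-\bar\tau\mu$ and*
$$2-\frac1\kappa\ \le\ \frac{\log\rho^*}{\log\rho_0^*}\ \le\ 2+\frac2{3(\kappa-1)}.$$

*Proof.* Put $\omega=\bar\tau\mu$. Then $\omega\le1/\kappa$ and $\nu=1/(\omega\sqrt\kappa)\ge\sqrt\kappa$.

Lemma 5.2 with $M=1$ and $\tau_0\to\bar\tau$ gives $\rho_0^*\le1-\omega$. Conversely, take $n=1$, $A=\mu$ and $y_0,h_0>0$. If $\beta_k\equiv0$, then (13) gives $y_{k+1}/h_{k+1}\ge(1-\omega)y_k/h_k$. Since $f(x_k)\to0$ implies $h_k\to1$, no smaller rate is attained.

By Proposition 5.2 and $-\log(1-\omega)\ge\omega$, the ratio is at most
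$$\frac{\vartheta}{\nu\omega}=\sqrt\kappa\,\vartheta=2\sum_{j\ge0}\frac{\kappa^{-j}}{2j+1}\le2+\frac2{3(\kappa-1)}.$$
By the last claim of Proposition 5.2, the ratio is at least $1+\log(1+\omega)/|\log(1-\omega)|$. This is at least $2-\omega$, because
$$\log(1+\omega)\ge\omega-\omega^2/2\ge(1-\omega)|\log(1-\omega)|.\qquad∎$$

**Remark 5.1.** The loss is caused by the constraint $\alpha_k+\beta_k\le1$. Suppose that we drop it and set
$$x_{k+1}=\mathcal P_{\mathcal S}[x_k+\alpha_k\hat d_k+\beta_k\hat s_k].$$
The third projection contributes another factor $1+\mathcal O(\xi^2)$, so Lemma 5.2 remains valid. For any fixed $\eta$, the weights can now reproduce the polynomials $p_j$ with $v=1/\sqrt{\mu\Lambda}$ at one iteration per degree. Every rate in $(\varrho,1)$ is therefore attained. When $\Lambda\le\sigma$, this improves on the best momentum sequences by a factor of at least $\sqrt\kappa$.

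**Remark 5.2.** The projected heavy-ball iteration recalled in [1],
$$x_{i+1}=\mathcal P_{\mathcal S}[x_i-\eta_i\nabla f(x_i)+\beta_i(x_i-x_{i-1})],$$
has the same limitation for arbitrary $\eta_i>0$ and $\beta_i\in[0,1]$. Let $\theta_i\in(0,1]$ be the scaling factor of the projection. As before $h_i\ge1/2$, and (16)–(17) hold with $b_i=\theta_i\eta_i$ and $c_i=\theta_i\beta_i$. The quantity $W_i=\sigma w_i-(h_i-h_{i-1})$ satisfies $W_0=0$ and
$$W_{i+1}=(1-\theta_i)h_i-\sigma b_ih_i(1-h_i)+c_iW_i.$$
Induction gives $W_i\le1$, so $w_i\le(1+\zeta)/\sigma$. The lower bound of Proposition 5.2 follows with $\nu=\sigma/\sqrt{\mu\Lambda}$.

## 6 Conclusions

The $\mathcal O(\varepsilon^{-2})$ bound of [1] is sharp for every method in its framework, already for planar quadratic problems. The descent-direction requirement and the convex-combination rule each force this order on their own, so a method with a better exponent must give up both. For ill-conditioned concave quadratic forms on the ball, the convex-combination rule limits the local benefit of momentum to a factor of two, and one more projection removes that limit.

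The hard problems combine a nonconvex objective with a curved boundary. They do not conflict with the gains observed in [1] on boxes and $\ell_1$-balls. Our upper bounds serve to prove sharpness: Proposition 3.2 uses exact minimization, and the schedules of Proposition 5.2 use the spectral bounds and need not pass the safeguards of PGMM. We have not determined the exact value of $\rho^*$ for noninteger $\nu>1$.

## Appendix: An extremal property of the Chebyshev stepsizes

We prove Lemma 5.1. The first step is the factorization

$$q_k(\lambda)=\prod_{i=1}^k(1-u_i\lambda),\qquad u_i\ge0, \tag{18}$$

which is a standard property of three-term recurrences.

Assume first that all $B_i>0$. The ratios $r_i=q_i/q_{i-1}$ satisfy $r_0=1$ and
$$r_{i+1}=1-B_i\lambda+C_i(1-1/r_i).$$
If $\operatorname{Im}\lambda>0$, induction gives $\operatorname{Im}r_i<0$ for $i\ge1$. If $\lambda\le0$, it gives $r_i\ge1$. Hence all zeros of the real polynomial $q_k$ are positive, and (18) follows from $q_k(0)=1$. The general case follows by continuity of the zeros of the monic polynomial $z^kq_k(1/z)$. Note that $-q_k'(0)=\sum_iu_i$.

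Put $\gamma=1/\cosh(m\vartheta)$ and
$$Q(\lambda)=\gamma\,T_m\Big(\frac{\Lambda+\mu-2\lambda}{\Lambda-\mu}\Big),$$
where $T_m$ is the Chebyshev polynomial of degree $m$. Since $\cosh\vartheta=\frac{\Lambda+\mu}{\Lambda-\mu}$ and $\sinh\vartheta=\frac{2\sqrt{\mu\Lambda}}{\Lambda-\mu}$, we have
$$Q(0)=1,\qquad Q(\lambda_j)=(-1)^j\gamma,\qquad -Q'(0)=\frac{m\tanh(m\vartheta)}{\sqrt{\mu\Lambda}}.$$

Consider the vectors $u\in\mathbb R^k_{\ge0}$ whose product (18) has modulus at most $\gamma$ at every node. They form a closed set, which is nonempty by hypothesis. Among those that minimize $\sum u_i$, choose one that maximizes $\sum u_i^2$, and call its product $q$. Both conclusions of the lemma follow if $q=Q$.

Let $u_1\ge\dots\ge u_d>0$ be the nonzero entries, and put $z_0=0$ and $z_i=1/u_i$. Call a node *active* if $|q(\lambda_j)|=\gamma$; an active node is not a zero of $q$. We claim that every interval $(z_{i-1},z_i)$, $1\le i\le d$, contains an active node. Small perturbations of $u$ preserve the constraints at inactive nodes, so only active nodes need checking.

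- Suppose that the claim fails for $i=1$. Then all active nodes exceed $z_1$. Decreasing $u_1$ slightly decreases $|q|$ at those nodes and lowers $\sum u_i$, a contradiction.
- Suppose that it fails for some $i\ge2$, possibly because $z_{i-1}=z_i$. Then the factor
$$(1-u_{i-1}\lambda)(1-u_i\lambda)=1-(u_{i-1}+u_i)\lambda+u_{i-1}u_i\lambda^2$$
is positive at all active nodes. Replace $(u_{i-1},u_i)$ by $(u_{i-1}+s,\,u_i-s)$ for small $s>0$. At the active nodes the factor decreases and stays positive. The sum $\sum u_i$ is unchanged while $\sum u_i^2$ increases, again a contradiction.

The intervals are disjoint, so $d\le m+1$. If $d=m+1$, then every node is active and $\lambda_j\in(z_j,z_{j+1})$. Hence $q(\lambda_j)=(-1)^j\gamma$. The polynomial $q-Q$ would then have degree $m+1$ and the $m+2$ zeros $0,\lambda_0,\dots,\lambda_m$, which is impossible.

Thus $d\le m$. Let $\ell_j$ be the Lagrange basis polynomials of the nodes. The value $\ell_j(0)$ is nonzero and has sign $(-1)^j$, so
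$$1=q(0)=\sum_j\ell_j(0)q(\lambda_j)\le\gamma\sum_j|\ell_j(0)|=Q(0)=1.$$
Equality forces $q(\lambda_j)=(-1)^j\gamma$ for every $j$. Therefore $q=Q$. ∎
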